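# A Converse to the Strong Consistency Theorem for Relevance Weighted Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zidek (1993) obtain strong consistency of weighted empirical distributions and quantiles when $\sum_n \exp(-\epsilon^2K_n)<\infty$ for all $\epsilon>0$, where $K_n$ is the effective sample size. This is Hill's 1951 condition from summability theory, and it is not necessary. We show that it is necessary up to averaging. Nonrandom weights give a strongly consistent quantile estimator for iid uniform data if and only if $K_n\to\infty$ and they approach, in $\ell^1$, the convex hull of a family satisfying Hill's condition. That family can be taken to consist of equal weights on subsamples. If $K_n\to\infty$ and the limiting error for coin tossing is $\Delta>0$, the approximation is possible with tolerance $11\sqrt\Delta$. An example shows that the square root cannot be improved. As an application we find exactly which stationary ergodic sequences inherit all the consistent weightings of independent data. The Gaussian ones are those with a bounded spectral density.

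**Keywords:** relevance weighting; strong consistency; Borel property; Bernoulli process; Glivenko–Cantelli theorem.

## 1 Introduction

Suppose that $X_1,X_2,\dots$ have CDFs $F_1,F_2,\dots$, and that at stage $n$ the observation $X_i$ receives a nonrandom weight $p_{ni}\ge0$, with $\sum_ip_{ni}=1$. Hu and Zidek (1993) call $\sum_ip_{ni}I(X_i\le x)$ the relevance weighted empirical distribution (REWED) and estimate quantiles by inverting it. Their three consistency theorems for independent data all rest on the condition

$$\sum_n\exp(-\epsilon^2K_n)<\infty\ \text{ for every }\epsilon>0,\qquad K_n=\Big(\sum_ip_{ni}^2\Big)^{-1}.\tag{1}$$

We ask how far (1) can be weakened.

With equal weights on disjoint samples, $K_n$ of order $\log n$ is already too small (compare Erdős and Rényi 1970). When observations are reused, as in smoothing, there is more room. Consistency survives a perturbation of the weights that vanishes in $\ell^1$. It also survives averaging, which gives something that perturbation does not.

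**Example 1.** *Let $u_l$ be the uniform weights on $I_l$, where the $I_l$ are disjoint and $|I_l|=l$. These weights satisfy (1). Hence the vectors $(u_l+u_j)/2$, $l<j\le l+2^{l^2}$, listed in order of $l$, give strong consistency. For fixed $l$ they are at $\ell^1$ distance 1 from each other, and any weight vector within $1/4$ of one of them has effective sample size at most $16l$. So no family satisfying (1) approximates them.*

Our main result is that these two operations account for every strongly consistent weighting.

The question is older than relevance weighting. A summability matrix has the *Borel property* if it sums almost every sequence of zeros and ones to $1/2$. Hill (1951, 1954) showed that (1) is sufficient for this and that $K_n\to\infty$ is necessary. Weber (1995) gave a more general sufficient condition in terms of Gaussian processes.

The closest earlier result is the theorem of Bednorz and Latała (2014), recently reproved by Liu and Zadik (2026) and by Bednorz, Martynek and Meller (2026). It determines the expected supremum of a Bernoulli process up to a constant factor. Applied to the tails of an array, it yields a criterion for the Borel property. Corollary 1.2 of Bednorz and Latała also gives a convex hull representation, but by signed vectors, which need not define distribution functions. Park and Pham (2024) and Pham (2024) obtain positive certificates for selector processes. These lose a constant factor in the level or in the sampling density, whereas a strong law requires the exact limit. We obtain a representation by probability vectors, indeed by ordinary subsamples, and we determine the order of the loss that positivity causes.

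Section 2 fixes notation. The converse is stated in Section 3, and its quantitative form, with the matching lower bound, in Section 4. Section 5 treats dependent data and general classes of functions. Section 6 discusses the method, and Section 7 contains the proofs.

## 2 Hill Sets and Level Sets

A *weight vector* is a finitely supported probability vector $p=(p_i)_{i\ge1}$. An *array* is a sequence $(p_n)$ of weight vectors. Triangular arrays of observations with independent rows correspond to disjoint supports. We write $\langle p,x\rangle=\sum_ip_ix_i$, $K(p)=1/\sum_ip_i^2$ and $K_n=K(p_n)$. Distances are in $\ell^1$. The vector $u_B$ is uniform on the finite nonempty set $B$, and $\omega=(\omega_i)$ denotes independent fair signs.

We use the following objects.

- The REWED is $\hat F_n(x)=\sum_ip_{ni}I(X_i\le x)$. Its mean is $\bar F_n=\sum_ip_{ni}F_i$, and its $\tau$th quantile is $\hat\xi_{n\tau}=\inf\{x:\hat F_n(x)\ge\tau\}$.

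- A *Hill set* is a countable set $Q$ of weight vectors with $\sum_{q\in Q}e^{-\epsilon^2K(q)}<\infty$ for all $\epsilon>0$.

- A *family* $\mathcal B$ is a collection of finite nonempty sets with a finite number $N_k$ of members of each size $k$. Its *growth* is
$$g(\mathcal B)=\limsup_k k^{-1}\log(1+N_k).$$
The series $\sum_{B\in\mathcal B}e^{-\epsilon^2|B|}$ converges when $\epsilon^2>g(\mathcal B)$. So $\{u_B:B\in\mathcal B\}$ is a Hill set when $g(\mathcal B)=0$.

- The *level sets* of a nonnegative vector are $L_s(p)=\{i:p_i>s\}$, $s>0$. They satisfy $p=\int_0^\infty 1_{L_s(p)}\,ds$. Their distance from $\mathcal B$ is
$$d(p,\mathcal B)=\int_0^\infty\min_{B\in\mathcal B\cup\{\emptyset\}}|L_s(p)\triangle B|\,ds .$$

If $K_n\to\infty$, the zero–one law makes $\Delta=\limsup_n\langle p_n,\omega\rangle$ almost surely constant. By symmetry and bounded convergence,

$$\Delta=\limsup_n|\langle p_n,\omega\rangle|=\lim_{N}E\sup_{n\ge N}\langle p_n,\omega\rangle .\tag{2}$$

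## 3 Strong Consistency

**Theorem 1.** *For any array the following are equivalent.*

1. *For iid uniform observations on $(0,1)$ and some $\tau\in(0,1)$, $\hat\xi_{n\tau}\to\tau$ a.s.*
2. *The array has the Borel property: $\langle p_n,\omega\rangle\to0$ a.s.*
3. *$K_n\to\infty$, and $d(p_n,\mathcal B)\to0$ for some family with $g(\mathcal B)=0$.*
4. *$K_n\to\infty$, and $\operatorname{dist}(p_n,\operatorname{conv}Q)\to0$ for some Hill set $Q$.*
5. *For every sequence of independent real observations, $\sup_x|\hat F_n(x)-\bar F_n(x)|\to0$ a.s.*

The substance is that 2 implies 3. The sets of "most relevant" observations must, apart from a negligible amount of weight, come from a fixed list with $e^{o(k)}$ sets of size $k$. Every strongly consistent REWED is then asymptotically a mixture of the ordinary empirical distributions of those subsamples.

For summability methods we can allow signed entries and infinite rows. A real matrix is *regular* if its rows are bounded in $\ell^1$, its columns tend to 0 and its row sums tend to 1.

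**Corollary 1.** *A regular matrix $A$ has the Borel property if and only if there are finite nonempty sets $B_1,B_2,\dots$ such that*

- *$\sum_je^{-\epsilon|B_j|}<\infty$ for every $\epsilon>0$, and*
- *every bounded sequence whose averages over $B_j$ converge is $A$-summable to the same limit.*

Thus every regular method with the Borel property inherits it, sequence by sequence, from a method satisfying Hill's condition.

## 4 A Square Root Law

Let $H$ be the infimum of those $\epsilon>0$ for which some countable set $Q$ of weight vectors satisfies

$$\sum_{q\in Q}e^{-\epsilon^2K(q)}<\infty,\qquad \limsup_n\operatorname{dist}(p_n,\operatorname{conv}Q)\le\epsilon.\tag{3}$$

Up to a constant, $H$ is the smallest limiting error that can be certified by the series in (1) together with averaging and perturbation.

**Theorem 2.** *a) For every array with $K_n\to\infty$,*
$$\frac{\Delta}{1+\sqrt2}\le H\le11\sqrt\Delta .$$

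*b) For every $a\in(0,1)$ there is an array with $K_n\to\infty$, $\Delta\le a^2$ and $H\ge a/3$.*

So the argument behind (1), extended by these two operations, always detects consistency. Near consistency it can lose a square root, and it never loses more. Part b) allows arbitrary weight vectors in $Q$, while the upper bound in a) uses only uniform ones.

## 5 Applications

Because Theorem 1 produces ordinary subsamples, any exponential bound for unweighted averages passes to all consistent weightings. Let the $X_i$ take values in a measurable space, with arbitrary dependence. Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$, and put
$$D(p)=\sup_{f\in\mathcal F}\Big|\sum_ip_i\{f(X_i)-Ef(X_i)\}\Big|.$$
Indicators of half-lines $(-\infty,x]$ with rational $x$ give the uniform error of the REWED. Consider the following condition.

**(C)** For every $\epsilon>0$ there are $c,C>0$ such that $P(D(u_B)>\epsilon)\le Ce^{-c|B|}$ for all finite nonempty $B$.

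**Theorem 3.** *a) If (C) holds, then $D(p_n)\to0$ a.s. for every array with the Borel property.*

*b) If $(X_i)$ is stationary and ergodic and (C) fails, then some array satisfying (1) has $\limsup_nD(p_n)>0$ a.s.*

Nothing is assumed about how $c$ depends on $\epsilon$. No bound is required for the signed sums that occur in chaining.

**Example 2.** *Let the $X_i$ be iid and let $\mathcal F$ be a Glivenko–Cantelli class for their law. Then $D(p_n)\to0$ a.s. for every array with the Borel property.*

**Analysis of Example 2.** Here $ED(u_B)\to0$ as $|B|\to\infty$, and the bounded differences inequality gives (C). No entropy or Vapnik–Chervonenkis condition is needed. (For the standard inequalities used in this paper, see Boucheron, Lugosi and Massart 2013.)

**Example 3.** *Let $(X_i)$ be a stationary ergodic Gaussian sequence with standard normal marginals. The REWED is uniformly strongly consistent for every array with the Borel property if and only if the spectral measure $\mu$ has a bounded density.*

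**Analysis of Example 3.** We must decide when (C) holds for half-lines.

A bounded density bounds the operator norms of all covariance matrices by some $S$. The average over $B$ of an $L$-Lipschitz function of $X_i$ is then an $L\sqrt{S/|B|}$-Lipschitz function of a standard normal vector. Finitely many Lipschitz functions bracket all half-line indicators to within $\epsilon/2$ in mean. Gaussian concentration now gives (C).

If there is no bounded density, then for every $S\ge200$ some interval $J\subset[-\pi,\pi]$ has $\mu(J)\ge S|J|>0$. Fix $\theta_0\in J$. Divide the circle into 13 equal arcs, and apply the pigeonhole principle to $k\theta_0$ for $0\le k\le1/(2|J|)$. Taking differences gives a set $B$ of positive integers $k\le1/(2|J|)$ for which $k\theta_0$ is within $1/2$ of $2\pi\mathbb Z$, with
$$|B|\ge\frac1{26|J|}-1\ge\frac1{30|J|}\ge\frac S{30}.$$
For $k\in B$ and $\theta\in J'=J\cup(-J)$ we have $\cos k\theta\ge\cos1>1/2$.

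Put $v=\mu(J')$, so that $1/v\le30|B|/S$. The spectral representation supplies a centered variable $G$, jointly Gaussian with the sequence, with variance $v$ and $EGX_k=\int_{J'}\cos k\theta\,d\mu$. The density $\exp\{G/v-1/(2v)\}$ has second moment $e^{1/v}$. Under it each $X_k$, $k\in B$, is normal with variance 1 and mean at least $1/2$.

The proportion of $k\in B$ with $X_k\le0$ then has mean below $1/3$, so it is below $0.4$ with probability at least $1/6$. By the Cauchy–Schwarz inequality, under the original law
$$P(D(u_B)>0.1)\ge\tfrac1{36}e^{-30|B|/S}.$$
Letting $S\to\infty$ shows that (C) fails.

## 6 Discussion

The proof regards a row of the array as an unknown parameter. An observer repeatedly asks whether a coordinate lies above its posterior median and receives a noisy answer. The answers are exactly independent fair signs, yet their correlation with the row is proportional to the observer's absolute error. The Borel property forces this correlation to be small. The row can therefore be learned from answers that carry little information, and this limits the number of essentially different level sets.

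Questions about the posterior median are the feedback scheme of Horstein (1963). Cutting coordinates into slices with independent signs is the chopping device of Talagrand (1993), used here with cuts that depend on the row. Bayesian estimation was used to bound Bernoulli suprema from below by Liu and Zadik (2026), through a Cauchy channel. We expect that Proposition 1 below, with unspecified constants, could also be extracted from the Bednorz–Latała theorem. Our proof does not use that theorem.

The results concern nonrandom weights and bounded functions of the data, and they give no rates of convergence. We have not optimized the numerical constants.

## 7 Proofs of the Theorems

Below, $C$ denotes absolute constants. We use two published facts. The first is the contraction principle in the form proved in Ledoux and Talagrand (1991, proof of Theorem 4.12). The second is Talagrand's concentration inequality, as stated in Bednorz and Latała (2014, Theorem 2.5).

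**Lemma 1.** *Let $S=\max_{p\in T}\{a(p)+\sum_i\omega_ix_i(p)\}$, with $T$ and the sum finite.*

*a) Replacing each $x_i(p)$ by $\phi_i(x_i(p))$, with $\phi_i$ 1-Lipschitz, does not increase $ES$.*

*b) If $\sum_ix_i(p)^2\le\sigma^2$ for all $p$, then $P(|S-ES|\ge u)\le2e^{-u^2/(C\sigma^2)}$. Consequently any $N$ such variables satisfy $E\max_jS_j\le\max_jES_j+C\sigma\sqrt{\log2N}$.*

The main step is a finite statement.

**Proposition 1.** *There are positive numbers $\eta_r\to0$ with the following property. Let $r\ge1$ be an integer and $0<t<1$. Let $T$ be a finite nonempty set of weight vectors with all coordinates at most $4^{-r}$, and put $b(T)=E\max_{p\in T}\langle p,\omega\rangle$. Then there is a finite family $\mathcal B$, with all members of size greater than $2^{r-1}$, such that*
$$N_k\le8e^{40t^2k}\ \text{ for all }k,\qquad d(p,\mathcal B)\le\frac{8\{b(T)+\eta_r\}}t\ \text{ for all }p\in T.$$

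Fix $T,r,t$ until the proposition is proved. Let $I$ be the union of the supports, and choose $M>r$ with $2^M\ge|I|$. Write $p_{(j)}$ for the $j$th largest coordinate of $p$.

Put $s_r(p)=4^{-r}$. For $r<m\le M$, let $s_m(p)$ be $p_{(2^m+1)}$ rounded up to a multiple of $4^{-m}$. The grids are nested, so $s_r\ge s_{r+1}\ge\dots\ge s_M=0$. Also, for $r\le m\le M$,

$$s_m(p)\le2^{-m},\qquad 0\le s_m(p)-p_{(2^m+1)}\le4^{-m}.\tag{4}$$

In particular $s_m$ takes at most $2^m+1$ values. Define the slices
$$v^m(p)=p\wedge s_{m-1}(p)-p\wedge s_m(p),\qquad r<m\le M,$$
where minima are taken coordinatewise. The slice $v^m(p)$ is nonnegative, has at most $2^m$ nonzero coordinates, and has sum at most 1.

**Lemma 2.** *With independent sign sequences $\omega^m$,*
$$b^*:=E\max_{p\in T}\sum_m\langle v^m(p),\omega^m\rangle\le b(T)+C\sum_{m>r}\sqrt m\,2^{-m/2}.$$

**Proof.** Put
$$G_m(p)=\sum_{r<l\le m}\langle v^l(p),\omega^l\rangle+\langle p\wedge s_m(p),\omega^{m+1}\rangle .$$
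Then $E\max G_r=b(T)$ and $E\max G_M=b^*$.

Fix $m>r$ and condition on the $\omega^l$ with $l<m$. Let $a(p)$ be their contribution, and let $x=p\wedge s_{m-1}(p)$. Thus $G_{m-1}(p)=a(p)+\langle x,\omega^m\rangle$. On the class $T_s=\{p:s_m(p)=s\}$,
$$G_m(p)=a(p)+\sum_i\omega_i^m\{(x_i-s)_++\theta_i(x_i\wedge s)\},\qquad\theta_i=\omega^m_i\omega_i^{m+1}.$$
The signs $\theta$ are independent of $\omega^m$, and the expression in braces is 1-Lipschitz in $x_i$. Lemma 1a gives $E\max_{T_s}G_m\le E\max_TG_{m-1}$.

The coefficients of $(\omega^m,\omega^{m+1})$ in $G_m(p)$ have sum of squares at most $\sum_ix_i^2\le2^{1-m}$. There are at most $2^m+1$ classes. By Lemma 1b,
$$E\max_TG_m\le E\max_TG_{m-1}+C\sqrt m\,2^{-m/2}.$$
Remove the conditioning and sum over $m$. □

Let $Y=(Y^m_i)$, $r<m\le M$, $i\in I$, range over arrays of signs, and let $P_0$ be the uniform law. A *scheme* consists of laws $P_p$ for $Y$, one for each $p\in T$, and estimators $\hat v^m$ depending only on $Y^{r+1},\dots,Y^m$. We require that the likelihood ratio $\Lambda_{p,m}$ of $P_p$ to $P_0$ for these variables satisfy

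$$E_0\Lambda_{p,m}^2\le\exp(10t^22^m)\quad\text{for all }p\text{ and }m.\tag{5}$$

The *risk* of the scheme is $R(p)=\sum_mE_p\|v^m(p)-\hat v^m\|_1$.

**Lemma 3.** *For every prior $\pi$ with full support on $T$, some scheme has*
$$\sum_p\pi(p)R(p)\le\beta:=t^{-1}\Big(b^*+4\sum_{m>r}2^{-m/2}\Big).$$

**Proof.** Draw $p$ from $\pi$. We generate the signs one at a time, taking the steps $j=(m,i)$ in lexicographic order. The steps with a given $m$ form stage $m$. Write $V_j=v_i^m(p)$ and let $Y_{<j}$ be the earlier signs.

At an *active* step, let $c_j$ be the smallest median of the posterior law of $V_j$ given $Y_{<j}$. It is an atom of that law. Define $\psi_j(x)=\operatorname{sign}(x-c_j)$ for $x\ne c_j$, and
$$\psi_j(c_j)=\frac{P(V_j<c_j\mid Y_{<j})-P(V_j>c_j\mid Y_{<j})}{P(V_j=c_j\mid Y_{<j})}.$$
This value lies in $[-1,1]$ because $c_j$ is a median. At an *inactive* step, put $c_j=0$ and $\psi_j\equiv0$. In both cases set
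$$\hat v^m_i=c_j,\qquad\sigma_j=\psi_j(V_j),\qquad w_j=\psi_j(0),$$
and draw $Y_j$ with
$$P(Y_j=y\mid p,Y_{<j})=\tfrac12(1+ty\sigma_j),\qquad y=\pm1.$$

A step of stage $m$ is declared active if the sum of $w^2$ over the earlier steps of that stage is at most $3\cdot2^m$. Activity, $c_j$ and $w_j$ depend only on $Y_{<j}$. Since $t<1$, every history has positive probability under every $p$.

*Verification of (5).* Let $W_m$ be the sum of $w_j^2$ over stage $m$. Then $W_m\le3\cdot2^m+1\le4\cdot2^m$. We have $\sigma_j=w_j$ except at the at most $2^m$ steps with $V_j\ne0$. So $\sum\sigma_j^2$ is at most $5\cdot2^m$ over stage $m$, and at most $10\cdot2^m$ over all stages up to $m$.

Now $\Lambda_{p,m}=\prod(1+tY_j\sigma_j)$, the product running over those stages. For fixed $p$, the partial products of $(1+tY_j\sigma_j)^2/(1+t^2\sigma_j^2)$ form a $P_0$-martingale with mean 1. Since $\prod(1+t^2\sigma_j^2)\le\exp(10t^22^m)$, (5) follows.

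*Loss at active steps.* By construction $E(\sigma_j\mid Y_{<j})=0$, so the marginal law of $Y$ is $P_0$. At active steps $\sigma_j(V_j-c_j)=|V_j-c_j|$. Therefore

$$b^*\ge E\sum_jV_jY_j=tE\sum_j\sigma_jV_j=tE\sum_{j\text{ active}}|V_j-c_j|.\tag{6}$$

*Loss at inactive steps.* All sums now run over stage $m$. If the stage has an inactive step, then $W_m>3\cdot2^m$, and hence
$$\sum w_j\sigma_j\ge W_m-2\cdot2^m>2^m.$$
On the other hand,
$$t\sum w_j\sigma_j=\sum w_jY_j-\sum w_j(Y_j-t\sigma_j).$$
The first sum on the right is a martingale for the filtration of $Y$. The second is a martingale given $p$. Each has second moment at most $EW_m\le4\cdot2^m$. Thus $tE|\sum w_j\sigma_j|\le4\cdot2^{m/2}$.

By Markov's inequality, stage $m$ has an inactive step with probability at most $4\cdot2^{-m/2}/t$. The loss at such steps totals at most $\|v^m(p)\|_1\le1$. Adding these bounds to that from (6) proves the lemma. □

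**Lemma 4.** *Let $\beta'=\beta+2^{-r}$. There are sets $Z_m\subset\{v^m(p):p\in T\}$ with $|Z_m|\le4\exp(10t^22^m)$ and*
$$\sum_m\operatorname{dist}(v^m(p),Z_m)\le4\beta'\quad\text{for all }p\in T.$$

**Proof.** We claim that some finite convex combination of risk vectors has every coordinate below $\beta'$. Otherwise the separating hyperplane theorem gives a prior $\pi_0$ under which every scheme has average risk at least $\beta'$. Mix $\pi_0$ with a proportion $\lambda$ of the uniform prior and apply Lemma 3. Risks are nonnegative, so $(1-\lambda)\beta'\le\beta$, which is false for small $\lambda$.

Choose a scheme at random according to this combination, and include its label in the sample, with the same law under $P_0$ and every $P_p$. Then (5) still holds. The numbers $\rho_m(p)=E_p\|v^m(p)-\hat v^m\|_1$ satisfy $\sum_m\rho_m(p)<\beta'$.

Fix $m$, and let $U_p$ be the closed ball about $v^m(p)$ of radius $2\rho_m(p)$. Markov's inequality gives $P_p(\hat v^m\in U_p)\ge1/2$. By (5) and the Cauchy–Schwarz inequality,
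$$P_0(\hat v^m\in U_p)\ge\tfrac14\exp(-10t^22^m).$$
Go through the balls in order of increasing radius, keeping each one that is disjoint from those already kept. At most $4\exp(10t^22^m)$ are kept. Let $Z_m$ be their centers. Every $U_p$ meets a kept ball of no larger radius, so $\operatorname{dist}(v^m(p),Z_m)\le4\rho_m(p)$. □

**Proof of Proposition 1.** Let $\mathcal B$ consist of the level sets of size greater than $2^{m-2}$ of the vectors in $Z_m$, for $r<m\le M$. These sets have size at most $2^m$. A size $k$ therefore arises from at most two values of $m$, both with $2^m<4k$. A vector has at most one level set of each size. Hence $N_k\le8e^{40t^2k}$.

Fix $p$ and $m$, and let $z\in Z_m$ be nearest to $v=v^m(p)$. For $s_m<s<s_{m-1}$ we have $L_s(p)=L_{s-s_m}(v)$. Put $B_s=L_{s-s_m}(z)$.

Suppose first that $s<p_{(2^{m-1}+1)}$, so that $|L_s(p)|>2^{m-1}$. Either $B_s\in\mathcal B$, or $|B_s|\le2^{m-2}$ and then $|L_s(p)|\le2|L_s(p)\triangle B_s|$. In both cases the integrand of $d(p,\mathcal B)$ is at most $2|L_s(p)\triangle B_s|$.

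By (4), the remaining $s\in(s_m,s_{m-1})$ have measure at most $4^{1-m}$. For these $s$, $|L_s(p)|\le2^{m-1}$.

Since $\int_0^\infty|L_u(v)\triangle L_u(z)|\,du=\|v-z\|_1$, the interval $(s_m,s_{m-1})$ contributes at most $2\|v-z\|_1+2^{1-m}$ to $d(p,\mathcal B)$. Level sets above $s_r$ are empty. Thus $d(p,\mathcal B)\le8\beta'+2^{1-r}$. By Lemma 2 the proposition holds with $\eta_r=C\sum_{m>r}\sqrt m\,2^{-m/2}$. □

**Lemma 5.** *Let $K_n\to\infty$. For each $t\in(0,1)$ some family has $g(\mathcal B)\le40t^2$ and $\limsup_nd(p_n,\mathcal B)\le8\Delta/t$. If $\Delta=0$, some family has $g(\mathcal B)=0$ and $d(p_n,\mathcal B)\to0$.*

**Proof.** Choose $n_1<n_2<\cdots$ with $\max_ip_{ni}\le4^{-r}$ for $n\ge n_r$. Let $T_r=\{p_n:n_r\le n<n_{r+1}\}$. Then $b(T_r)\ge0$, and $\limsup_rb(T_r)\le\Delta$ by (2).

Apply Proposition 1 to $T_r$ with a parameter $t_r$, and let $\mathcal B$ be the union of the resulting families. Each of them is finite, and at most $1+\log_2k$ of them contain sets of size $k$. So $g(\mathcal B)\le40\limsup_rt_r^2$.

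Take $t_r=t$ for the first assertion, and $t_r=\min\{1/2,(b(T_r)+\eta_r)^{1/2}\}$ for the second. By adding one set we may assume that $\mathcal B$ is nonempty. □

**Lemma 6.** *a) For a weight vector $p$ and nonempty $\mathcal B$, $\operatorname{dist}(p,\operatorname{conv}\{u_B:B\in\mathcal B\})\le2d(p,\mathcal B)$.*

*b) Let $K_n\to\infty$ and $\delta=\limsup_n\operatorname{dist}(p_n,\operatorname{conv}Q)$. If $Q'$ omits finitely many members of $Q$, there are $z_n\in\operatorname{conv}(Q'\cup\{0\})$ with $\limsup_n\|p_n-z_n\|_1\le\delta$.*

*c) In the setting of b), let the $x_i$ lie in the unit ball of a normed space and let $\gamma\ge0$. If $\|\sum_iq_ix_i\|\le\gamma$ for all but finitely many $q\in Q$, then $\limsup_n\|\sum_ip_{ni}x_i\|\le\gamma+\delta$.*

**Proof.** a) Choose minimizers $B_s$ in the definition of $d=d(p,\mathcal B)$, one for each of the finitely many level sets. Then $z=\int1_{B_s}ds$ is a nonnegative combination of the $u_B$, and $\|p-z\|_1\le d$. Normalizing $z$ moves it by $|1-\|z\|_1|\le d$. If $z=0$, then $d\ge1$ and the claim is trivial.

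b) Let $S$ be the union of the supports of the omitted vectors. Given a convex combination $\bar q$ of members of $Q$, delete the terms involving omitted vectors to obtain $z$. Then $z=\bar q$ off $S$, and $0\le z\le\bar q$ on $S$. Hence
$$\|p_n-z\|_1\le\|p_n-\bar q\|_1+2\sum_{i\in S}p_{ni}.$$
The last sum is at most $|S|K_n^{-1/2}$, which tends to 0.

Part c) follows from b) and the triangle inequality. □

**Proof of Theorem 1.** *1 implies 2.* Fix $0<u<\tau$. Almost surely $\hat F_n(u)<\tau$ for all large $n$. We have
$$E(\hat F_n(\tau)-\tau)_+\le\tau-u+P(\hat F_n(u)\ge\tau).$$
Since $u$ is arbitrary, the left side tends to 0. The variable $\hat F_n(\tau)-\tau$ is centered and bounded, so its variance $\tau(1-\tau)/K_n$ tends to 0.

Given all the indicators $I(X_i\le\tau)$, the conditional mean of $\hat F_n(u)$ is $(u/\tau)\hat F_n(\tau)$. Jensen's inequality gives
$$\frac u\tau\lim_NE\sup_{n\ge N}\hat F_n(\tau)\le\lim_NE\sup_{n\ge N}\hat F_n(u)\le\tau.$$
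Letting $u\uparrow\tau$, we get $\lim_NE\sup_{n\ge N}(\hat F_n(\tau)-\tau)\le0$.

Given the signs $\omega_i=\operatorname{sign}(1/2-X_i)$, the conditional mean of $\hat F_n(\tau)-\tau$ is $\min(\tau,1-\tau)\langle p_n,\omega\rangle$. Jensen's inequality and (2) now give $\Delta=0$.

*2 implies 3, and 3 implies 4.* By bounded convergence, $1/K_n=E\langle p_n,\omega\rangle^2\to0$. Apply Lemma 5 for the first implication and Lemma 6a for the second.

*4 implies 5.* For $q\in Q$, let $\hat F_q$ and $\bar F_q$ be the REWED and its mean. Fix an integer $k\ge2$. Apply Hoeffding's (1963) inequality to the values and left limits of $\hat F_q-\bar F_q$ at the $j/k$ quantiles of $\bar F_q$, $0<j<k$. By monotonicity,
$$P\big(\sup_x|\hat F_q(x)-\bar F_q(x)|>2/k\big)\le4k\,e^{-2K(q)/k^2}.$$
These bounds are summable over $Q$. Use the Borel–Cantelli lemma and Lemma 6c with $x_i=I(X_i\le\cdot)-F_i$, and let $k\to\infty$.

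Finally, 5 implies 1, for every $\tau$, by inversion. □

**Proof of Corollary 1.** Sufficiency follows from Hoeffding's inequality and the Borel–Cantelli lemma.

For necessity, truncate the rows $a_n$ to finite supports, with $\ell^1$ errors tending to 0. Let $L$ bound their $\ell^1$ norms. The Borel property gives $\langle a_n,\omega\rangle\to0$ a.s. By Lemma 1a and monotone convergence, the positive and negative parts satisfy $\lim_NE\sup_{n\ge N}\langle a_n^\pm,\omega\rangle\le0$. The zero–one law and symmetry give $\langle a_n^\pm,\omega\rangle\to0$ a.s. So both arrays
$$p_n^\pm=a_n^\pm/L+(1-\|a_n^\pm\|_1/L)\,u_{\{1,\dots,n\}}$$
have the Borel property.

Let the $B_j$ enumerate the two families given by Theorem 1, together with all sets $\{1,\dots,n\}$. This family has growth 0. If the averages of a bounded sequence $x$ over the $B_j$ tend to 0, Lemma 6 gives $\langle p_n^\pm,x\rangle\to0$, and hence $\langle a_n,x\rangle\to0$. Other limits are handled by subtracting a constant, since the row sums tend to 1. □

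**Proof of Theorem 2.** a) Suppose that (3) holds. Hoeffding's inequality gives $P(|\langle q,\omega\rangle|>\sqrt2\,\epsilon)\le2e^{-\epsilon^2K(q)}$. The Borel–Cantelli lemma and Lemma 6c yield $\Delta\le(1+\sqrt2)\epsilon$.

For the upper bound put $t=1.6\sqrt\Delta$. If $t=0$, use Theorem 1. If $t\ge1$, use the trivial bound $H\le2$. Otherwise Lemmas 5 and 6a give a family of growth at most $40t^2<121\Delta$ whose uniform weights satisfy
$$\limsup_n\operatorname{dist}(p_n,\operatorname{conv}\{u_B\})\le16\Delta/t=10\sqrt\Delta .$$
So (3) holds with $\epsilon=11\sqrt\Delta$.

b) Let $\Xi_k$ be the set of the $2^k$ sign sequences with $x_{2i}=-x_{2i-1}$ for $i\le k$, and $x_i=-1$ for $i>2k$. For $x\in\Xi_k$ define a weight vector by
$$p_i^x=\frac{1+ax_i}{2k}\quad(i\le2k),\qquad p_i^x=0\quad(i>2k).$$
Then $K(p^x)\ge k$ and $\langle p^x,x\rangle=a$.

For any weight vector $q$, let $A_q=\{x\in\Xi_k:\langle q,x\rangle>a/2\}$. We have $\langle q,x\rangle\le\sum_{i\le k}(q_{2i-1}-q_{2i})x_{2i-1}$. By Hoeffding's inequality, $A_q$ has uniform probability at most $e^{-a^2K(q)/8}$. If $A_q$ is nonempty, then $q$ puts mass more than $1/2$ on $\{1,\dots,2k\}$, so $K(q)\le8k$.

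The sets $A_q$ are traces of half-spaces on a $k$-dimensional cube. By Sauer's lemma there are at most $2^{(k+1)^2}$ of them. Draw $M_k=\lceil e^{a^2k}\rceil$ independent uniform points of $\Xi_k$. The number $Z$ falling in a set of probability $\alpha$ has $Ee^Z\le e^{2M_k\alpha}$, so
$$P\big(Z>2M_k\alpha+(k+1)^2\big)\le e^{-(k+1)^2}.$$
By the union bound, we can fix a list of $M_k$ points of which every $A_q$ contains a proportion at most

$$2e^{-a^2K(q)/8}+(k+1)^2e^{-a^2k}.\tag{7}$$

Our array consists of the $p^x$ from these lists, for $k=1,2,\dots$ in turn. We have
$$\langle p^x,\omega\rangle=\frac1{2k}\sum_{i\le2k}\omega_i+\frac a{2k}\sum_{i\le2k}x_i\omega_i .$$
The first term tends to 0 a.s. The second exceeds $au$ somewhere in the $k$th list with probability at most $M_ke^{-ku^2}$, which is summable for $u>a$. Hence $\Delta\le a^2$.

Suppose that $H<a/3$. Then (3) holds with $\epsilon=a/3$. Delete finitely many members of $Q$ so that the remainder $Q'$ has $\sum_{q\in Q'}e^{-a^2K(q)/9}\le1/4$. In particular, at most $e^{8a^2k/9}$ members of $Q'$ have $K(q)\le8k$.

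By Lemma 6b, for large $k$ every $p^x$ in the $k$th list is at distance less than $a/2$ from some $z\in\operatorname{conv}(Q'\cup\{0\})$. Then $\langle z,x\rangle>a/2$, so $x\in A_q$ for some $q\in Q'$. Summing (7) over the $q\in Q'$ with $K(q)\le8k$ gives
$$1\le\tfrac12+(k+1)^2e^{-a^2k/9},$$
which is false for large $k$. □

**Proof of Theorem 3.** a) Take $\mathcal B$ from Theorem 1. Since $g(\mathcal B)=0$, condition (C) makes $P(D(u_B)>\epsilon)$ summable over $\mathcal B$ for every $\epsilon>0$. Apply the Borel–Cantelli lemma and Lemma 6 in $\ell^\infty(\mathcal F)$.

b) If (C) fails for some $\epsilon$, there are sets $B_j$ with
$$\alpha_j:=P(D(u_{B_j})>\epsilon)>e^{j-|B_j|/j}.$$
In particular $|B_j|>j^2$. Put $M_j=\lceil e^{|B_j|/j}\rceil$, so that $M_j\alpha_j>e^j$.

Let $\phi_L$ be the proportion of $l\in\{1,\dots,L\}$ with $D(u_{B_j+l})>\epsilon$. By the ergodic theorem, $\phi_L\to\alpha_j$ a.s. Choose $M_j$ shifts uniformly from $\{1,\dots,L\}$, independently of each other and of the data. The probability that none gives an error above $\epsilon$ is
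$$E(1-\phi_L)^{M_j}\longrightarrow(1-\alpha_j)^{M_j}<2^{-j}.$$
So some fixed choice of $M_j$ shifts also makes this probability less than $2^{-j}$.

List the corresponding vectors $u_{B_j+l}$ for $j=1,2,\dots$ in turn. This array satisfies (1), because $\sum_jM_je^{-\delta|B_j|}<\infty$ for every $\delta>0$. By the Borel–Cantelli lemma, $\limsup_nD(p_n)\ge\epsilon$ a.s. □
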